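# Relative-Error Shapley: The Optimal Cost of Data Valuation under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation divides the performance of a model among the data that produced it, and its cost is counted in retrainings. A single value is tiny, typically about $1/n$ for one of $n$ samples, so an estimate is informative only if its error is small relative to that value. For utilities with diminishing returns, the known relative-error guarantees require order $n$ retrainings for one Shapley value and order $n^2$ for all of them. We determine the true cost. At any small fixed accuracy it is $\Theta(\log n/\log\log n)$ for one value and $\Theta(n(\log n/\log\log n)^2)$ for all values. For relative errors $n^{-O(1)}\le\varepsilon\le1/\sqrt{\log n}$, the two costs are $\Theta(\varepsilon^{-2})$ and $\Theta(n\varepsilon^{-2}\log n)$. The same bounds hold for convex games. The method extends to 2D-Shapley, where it reduces the cost of valuing a data matrix from quadratic to nearly linear in the number of cells.

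## 1 Introduction

Data values are used to pay contributors, to select training data and to locate faulty records. The standard choice is the Shapley value (Ghorbani & Zou, 2019; Jia et al., 2019), which Liu et al. (2023) extended to the blocks and cells of a data matrix under the name 2D-Shapley. Both notions average over exponentially many retrained models and must be estimated in practice.

Most guarantees for such estimates are additive. They lose their force as valuation becomes finer, because the values shrink while the error bound stays the same.

**Example 1.** A marketplace has a million contributors and promises to pay each within five percent of their Shapley value. A new contributor asks for a quote. *Must the number of retrainings grow in proportion to the size of the market?*

**Example 2.** An analyst computes 2D-Shapley values for a table with $n$ rows and $m$ columns. One Monte Carlo pass takes $nm$ retrainings, and resolving values of size $1/(nm)$ can take $nm$ passes. *Can the total cost be close to that of one pass?*

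**Technical Challenges.** No efficient relative-error estimator exists for arbitrary utilities, even monotone ones (Liben-Nowell et al., 2012). We study the most common structural model of data, *diminishing returns*: a source adds less when more data are already present. Two difficulties remain. (1) *Rare coalitions*: at a given coalition size, the mean marginal contribution can come from an exponentially small fraction of the coalitions. (2) *Unknown scale*: the coalition sizes that matter differ between sources and are not known in advance.

**Contributions.**

- We show that the second moment of a marginal contribution at one coalition size is bounded by its squared mean at half that size. This yields a simple unbiased estimator with relative variance at most $3(1+\ln n)$. The estimator also has a guarantee for arbitrary utilities.
- We give a two-stage algorithm and matching lower bounds against all adaptive algorithms (Table 1). For one value, the dependence on $n$ improves exponentially.
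- We extend the results to 2D-Shapley. We also estimate all cell values, to an accuracy set by their rows, with a number of retrainings that is logarithmic in the number of features.

| Task | Permutation sampling | This paper, high accuracy | This paper, small fixed $\varepsilon$ |
|---|---|---|---|
| One of $n$ values | $O(n\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $\Theta\big(\frac{\log n}{\log\log n}\big)$ |
| All $n$ values | $O(n^2\varepsilon^{-2}\log n)$ | $\Theta(n\varepsilon^{-2}\log n)$ | $\Theta\big(n(\frac{\log n}{\log\log n})^2\big)$ |
| One of $nm$ cells | $O(nm\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $O(\log n\log m)$ |
| All $nm$ cells | $O((nm)^2\varepsilon^{-2}\log n)$ | $\Theta(nm\varepsilon^{-2}\log n)$ | $O(nm\log^2n\log m)$ |

*Table 1. Retrainings needed for relative error $\varepsilon$ under diminishing returns, with $m\le n$. "High accuracy" means $\log(2n)\log(2m)\le\varepsilon^{-2}\le n^{O(1)}$, where $m=1$ in the first two rows.*

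## 2 Background and Related Work

Let $N=\{1,\dots,n\}$ index the sources, and let $U(S)$ be the utility of training on $S\subseteq N$, with $U(\emptyset)=0$. Write $\Delta_i(S)=U(S\cup i)-U(S)$. The Shapley value (Shapley, 1953) is
$$\psi_i=\frac1n\sum_{s=0}^{n-1}\mathbb E\,\Delta_i(S_s),$$
where $S_s$ is a uniformly random $s$-subset of $N\setminus i$.

The closest earlier work is that of Liben-Nowell et al. (2012). For monotone supermodular (convex) games, they obtain relative error $\varepsilon$ from $O(n^2\varepsilon^{-2})$ random permutations, and they show that randomization is necessary. Their key fact is $\max_S\Delta_i(S)\le n\psi_i$. Combining it with a Chernoff bound improves the count to $O(n\varepsilon^{-2}\log(1/\delta))$ for failure probability $\delta$; see Chan et al. (2025) for recent work on permutation sampling in these games. We compare against this improved count, and we know of no earlier bound that is sublinear in $n$. Polynomial relative-error schemes also exist for some non-convex games (Aziz & de Keijzer, 2014; Jimbo & Matsui, 2026).

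A second line of work gives norm guarantees for general utilities (Jia et al., 2019; Li & Yu, 2024; Musco & Witter, 2025). For bounded utilities, Li et al. (2026) reach Euclidean error $\eta$ with $O(n\eta^{-2})$ queries. When all values are about $1/n$, even an average relative error of $\varepsilon$ calls for $\eta\approx\varepsilon/\sqrt n$, and this bound becomes quadratic in $n$.

Several of our ingredients are known. Stratification by coalition size appears in Maleki et al. (2013), and pilot samples are used by Castro et al. (2017). Favoring small coalitions has been proposed on grounds of stability or variance decay (Ghorbani et al., 2020; Wu et al., 2022; Watson et al., 2023). Our coupling is the union-of-independent-copies argument of Bollobás & Thomason (1987), and is related to aging properties in reliability theory (Birnbaum et al., 1966). What is new is that these ideas give relative error with no assumed rate of decay, together with the optimal algorithm and the lower bounds.

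## 3 How Many Retrainings Does a Value Cost?

We first state the problem and show why permutation sampling is expensive. We then present our approach. Proofs are in the appendices, and $\log$ has base two.

### 3.1 Problem Formulation

We use the setting of Liu et al. (2023). Samples are indexed by $N$ and features by $M=\{1,\dots,m\}$, with $n\ge2$. The utility $h(S,F)$ vanishes when $S$ or $F$ is empty. For $S\subseteq N\setminus i$ and $F\subseteq M\setminus j$, the marginal contribution of block $(i,j)$ is
$$M^{ij}(S,F)=h(S\cup i,F\cup j)-h(S\cup i,F)-h(S,F\cup j)+h(S,F).$$

Let $\Gamma=\{0,\dots,n-1\}\times\{0,\dots,m-1\}$. For $s=(s_1,s_2)\in\Gamma$, let $X_s$ be a pair of independent uniform subsets of $N\setminus i$ and $M\setminus j$, of sizes $s_1$ and $s_2$. Inclusions, inequalities and floors of pairs are taken coordinatewise. For a function $g$ on such pairs, put
$$\Phi(g)=\frac1{nm}\sum_{s\in\Gamma}\mathbb E\,g(X_s).$$
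The 2D-Shapley value is $\psi_{ij}=\Phi(M^{ij})$. The ordinary Shapley value is the case $m=1$, with $U(S)=h(S,\{1\})$. We set $d=1$ in that case and $d=2$ otherwise.

A *query* returns one exact value of $h$. An estimate $\hat\psi$ has *relative error* $\varepsilon$ if $|\hat\psi-\psi|\le\varepsilon\psi$.

**Definition 3.1** (Diminishing Returns). A function $g$ is *decreasing* if $g(X)\ge g(Y)$ whenever $X\subseteq Y$. The utility $h$ has *diminishing returns* if every $M^{ij}$ is nonnegative and decreasing.

For $m=1$ these are exactly the monotone submodular utilities, such as coverage, facility location, rank and log-determinant. Monotone supermodular games are equivalent to them: the map $U\mapsto U(N)-U(N\setminus\cdot)$ exchanges the two classes and preserves Shapley values. For $m\ge2$, examples include all sums $\sum_tu_t(S)v_t(F)$ with monotone submodular factors.

### 3.2 A Naive Baseline: Permutation Sampling

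The Monte Carlo algorithm of Liu et al. (2023) orders the rows and columns at random and evaluates all $nm$ pairs of prefixes. Under diminishing returns, $0\le M^{ij}\le M^{ij}(\emptyset,\emptyset)\le nm\,\psi_{ij}$. A Chernoff bound then gives the baseline column of Table 1.

This dependence on $nm$ cannot be improved by a better analysis. Take $h(S,F)=\mathbf 1\{S\ne\emptyset,\ F\ne\emptyset\}$. Every value is $1/(nm)$, and each pass credits one random cell. After $T$ passes, a given cell still has estimate zero with probability at least $1-T/(nm)$. Any relative error below one therefore needs $\Omega(nm)$ passes.

### 3.3 Our Approach

#### 3.3.1 Half-Sample Analysis

A random coalition contains two independent coalitions of half its size. Under diminishing returns, a source that is useful to the whole must be useful to both halves. This removes the difficulty of rare coalitions.

**Lemma 3.2** (Half-Sample Inequality). *Let $g\ge0$ be decreasing and let $\mu(s)=\mathbb E\,g(X_s)$. Then $\mathbb E\,g(X_s)^2\le\mu(\lfloor s/2\rfloor)^2$.*

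Let $H_n=\sum_{r\le n}1/r$ and $w(s)=(s_1+1)(s_2+1)$. The *harmonic estimator* draws $s\in\Gamma$ with probability $1/(H_nH_mw(s))$ and returns
$$Z=\frac{H_nH_m\,w(s)}{nm}\,g(X_s).$$
For an arbitrary real function $g$, define its *envelope* by $\bar g(X)=\max_{Y\supseteq X}|g(Y)|$.

**Theorem 3.3** (Harmonic Estimator). *For every $g$,*
$$\mathbb EZ=\Phi(g),\qquad \mathbb EZ^2\le3^dH_nH_m\,\Phi(\bar g)^2.$$
*In particular, for $g=M^{ij}$ under diminishing returns, $\mathbb EZ^2\le3^dH_nH_m\psi_{ij}^2$.*

The estimator does not need to know the envelope. If returns diminish only up to a factor $\kappa$, meaning $0\le g(Y)\le\kappa g(X)$ for $X\subseteq Y$, the bound grows by a factor of at most $\kappa^2$.

#### 3.3.2 Optimal Query Complexity

Adaptivity separates the dependence on $n$ from the dependence on $\varepsilon$. Define
$$\Lambda=\frac{\log n}{\log(2+\varepsilon^2\log n)}.$$
Below, an algorithm must achieve relative error $\varepsilon$ with probability at least $2/3$ on every utility with diminishing returns. When it outputs all values, they must be accurate simultaneously.

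**Theorem 3.4** (Upper Bounds). *Let $0<\varepsilon<1/2$.*

*(a) If $m=1$, one value can be estimated with $O(\varepsilon^{-2}+\Lambda)$ queries, and all values with $O\big(n(\varepsilon^{-2}\log n+\Lambda^2)\big)$ queries.*

*(b) If $m\ge2$, one value can be estimated with $O(\varepsilon^{-2}+\log n\log m)$ queries, and all values with $O(nm\log(nm))$ times as many.*

**Theorem 3.5** (Lower Bounds). *For every $C\ge1$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $m\le n$ and $n^{-C}\le\varepsilon\le c$. In the worst case, every adaptive randomized algorithm needs:*

*(a) at least $c\,\varepsilon^{-2}$ queries for one value, and at least $c\,nm\,\varepsilon^{-2}\log(nm)$ for all values;*

*(b) if $m=1$, at least $c\Lambda$ queries for one value;*

*(c) if $m=1$, at least $c\,n(\log n/\log\log n)^2$ queries for all values.*

One Shapley value therefore costs $\Theta(\varepsilon^{-2}+\Lambda)$ throughout this range. For all $n$ values, the bounds match when $\varepsilon$ is fixed and when $\varepsilon^{-2}\ge\log n$. In between, they differ by a factor of $O((\log\log n)^2)$.

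Standard hidden-set arguments show that the speedup depends on both the assumption and the choice of value. Recall that the Banzhaf value is the mean of $\Delta_i(S)$ over all $S\subseteq N\setminus i$.

**Proposition 3.6.** *Let $m=1$ and $\varepsilon=1/4$. One Shapley value of a monotone subadditive utility requires $\Omega(n/\log n)$ queries. One Banzhaf value of a monotone submodular utility requires $2^{\Omega(n)}$ queries.*

#### 3.3.3 Efficient Algorithm

The algorithm behind Theorem 3.4 first learns which coalition sizes matter. Fix an integer $b\ge2$. Let $\mathcal G\subseteq\Gamma$ consist of the points whose coordinates lie in $\{0,1,b,b^2,\dots\}$, and let $[s]$ be the largest point of $\mathcal G$ with $[s]\le s$.

> **Algorithm 1.** Input: $g=M^{ij}$, accuracy $\varepsilon$, failure probability $\delta$, base $b$.
>
> 1. If $g(\emptyset,\emptyset)=0$, return $0$. Otherwise set $p=\lceil\log(4/\delta)/\log b\rceil$.
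> 2. For each $u\in\mathcal G$, let $P(u)$ be the median of $24p+1$ independent copies of $g(X_u)$.
> 3. Set $P_r(s)=P([\lfloor s/2^r\rfloor])$, $\;q(s)=\sum_{r\ge0}8^{-r}P_r(s)$ and $Q=\frac1{nm}\sum_sq(s)$.
> 4. Draw $s$ with probability $q(s)/(nmQ)$, draw a fresh $X_s$, and record $Q\,g(X_s)/q(s)$.
> 5. Return the median-of-means estimate from $O(b^{d+2}\varepsilon^{-2}\log(1/\delta))$ repetitions of step 4.

The sum in step 3 lets the pilot samples at smaller sizes compensate for an unlucky pilot at size $s$. We have not optimized the constants of Algorithm 1. The harmonic estimator has small constants and is the practical choice.

## 4 Applications

### 4.1 Cell Valuation

Definition 3.1 is a strong requirement when $m\ge2$. The next result holds for every utility and measures the error of a cell against its row. Let $\Delta_i^F(S)=h(S\cup i,F)-h(S,F)$, and put $\kappa_i=\max_F\Phi\big(\overline{\Delta_i^F}\big)$, where $\Phi$ is the one-dimensional average.

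**Theorem 4.1.** *For every $h$ and $0<\varepsilon,\delta<1/2$, $O(n\varepsilon^{-2}\log n\log(nm/\delta))$ non-adaptive queries give $|\hat\psi_{ij}-\psi_{ij}|\le\varepsilon\kappa_i$ for all $i,j$, with probability at least $1-\delta$.*

The scale $\kappa_i$ is small in several standard cases.

**Complementary samples and features.** Suppose each $h(\cdot,F)$ is monotone submodular and all $M^{ij}\ge0$. Then $\kappa_i=\sum_j\psi_{ij}$ is the ordinary Shapley value of sample $i$, so we learn each cell's share of its sample's value to within $\varepsilon$. An example is $h(S,F)=\log\det(I+A_{S,F}A_{S,F}^\top)$ for a data matrix $A$. Here $\exp\Delta_i^F(S)$ is the minimum of $\|a\|^2+\|A_{N,F}^\top a\|^2$ over vectors $a$ supported on $S\cup i$ with $a_i=1$. This minimum is at least one, decreases in $S$ and increases in $F$.

**Nearest-neighbor rules.** Suppose a prediction depends only on the $K$ nearest samples, with ties broken in a fixed order, and each validation point receives a score in $[0,1]$. The voting rule is arbitrary, so this includes weighted rules whose exact Shapley values are #P-hard to compute (Lyu & Peng, 2026). Then $|\Delta_i^F(S)|$ is at most the fraction of validation points for which fewer than $K$ members of $S$ are closer than $i$. This fraction decreases in $S$. Its $\Phi$-average is the validation mean of $\min(1,K/r)$, where $r$ is the distance rank of $i$ under the features $F$.

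**Stable learners.** If $|\Delta_i^F(S)|\le\beta/(|S|+1)$, then $\kappa_i\le\beta H_n/n$.

### 4.2 Source Valuation

Suppose the sources hold arbitrary, possibly overlapping sets of cells $D_1,\dots,D_n$, and $W$ is a monotone submodular function of cell sets. One example is the information that conditionally independent entries carry about a parameter (Krause & Guestrin, 2005). Then $U(S)=W(\bigcup_{i\in S}D_i)$ is monotone submodular. Theorem 3.4(a) therefore prices each source at logarithmic cost, whatever its shape.

When a model can be updated cheaply, few models need to be trained from scratch.

**Corollary 4.2.** *For monotone submodular $U$, all $n$ values can be estimated to relative error $\varepsilon$, with probability $2/3$, from $O(\varepsilon^{-2}\log^2n)$ base coalitions and their add-one and leave-one-out updates. For $U(S)=\log\det(I+\sum_{i\in S}x_ix_i^\top)$ with $x_i\in\mathbb R^D$, this takes $O((nD^2+D^3)\varepsilon^{-2}\log^2n)$ operations.*

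Up to scaling, this utility is the information gain of Bayesian linear regression, used for data valuation by Sim et al. (2020). The bound needs no assumption on the conditioning or distribution of the data.

## 5 Conclusion

Under diminishing returns, one Shapley value can be estimated to relative error with logarithmically many retrainings, and all values with nearly linearly many. Our lower bounds show that these costs are optimal in the regimes of Table 1 marked $\Theta$.

The results assume exact utility evaluations. The validation accuracy of a general learner need not have diminishing returns, and in that case our guarantee is relative to the envelope rather than to the value. Natural next steps are to handle training noise and to close the polylogarithmic gap for 2D-Shapley at fixed accuracy.

---

# Supplementary Materials

We use the standard median-of-means bound: if $\mathbb EY^2\le\sigma^2$, then $O(\lceil\sigma^2/\eta^2\rceil\log(1/\delta))$ independent copies estimate $\mathbb EY$ within $\eta$ with probability at least $1-\delta$.

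## A Proofs of Lemma 3.2 and Theorem 3.3

**Lemma A.1.** *For $s\in\Gamma$ and an integer $t\ge1$, one can couple $X_s$ with independent copies $R_1,\dots,R_t$ of $X_{\lfloor s/t\rfloor}$ so that $R_l\subseteq X_s$ for every $l$.*

*Proof.* Draw the $R_l$ independently. In each coordinate, their union has size at most the corresponding entry of $s$. Add uniformly random elements until that size is reached. The two resulting sets are independent, and their laws are invariant under permutations of the ground sets. Hence they are uniform. ∎

*Proof of Lemma 3.2.* Take $t=2$. Then $g(X_s)^2\le g(R_1)g(R_2)$, and the two factors are independent. ∎

Adding random elements also couples $X_v\subseteq X_s$ whenever $v\le s$. Thus $\mu$ is decreasing whenever $g$ is.

*Proof of Theorem 3.3.* Unbiasedness is immediate. Let $\mu(s)=\mathbb E\,\bar g(X_s)$. Since $|g|\le\bar g$ and $\bar g$ is decreasing, Lemma 3.2 gives
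$$\mathbb EZ^2=\frac{H_nH_m}{(nm)^2}\sum_sw(s)\,\mathbb E\,g(X_s)^2\le\frac{H_nH_m}{(nm)^2}\sum_sw(s)\,\mu(\lfloor s/2\rfloor)^2.$$
Because $(2a+1)+(2a+2)\le3(2a+1)$, the points $s$ with $\lfloor s/2\rfloor=u$ have total weight at most $3^d(2u_1+1)(2u_2+1)$. Exactly $(2u_1+1)(2u_2+1)$ pairs $(v,v')\in\Gamma^2$ have coordinatewise maximum $u$, and each satisfies $\mu(v)\mu(v')\ge\mu(u)^2$. Therefore
$$\sum_sw(s)\,\mu(\lfloor s/2\rfloor)^2\le3^d\sum_{v,v'}\mu(v)\mu(v')=3^d(nm)^2\,\Phi(\bar g)^2.\qquad∎$$

## B Proof of Theorem 3.4

Let $g\ge0$ be decreasing, $\mu(s)=\mathbb E\,g(X_s)$ and $\Phi=\Phi(g)$. The map $s\mapsto\lfloor s/t\rfloor$ is at most $t^d$-to-one, so
$$\frac1{nm}\sum_s\mu(\lfloor s/t\rfloor)\le t^d\,\Phi.\tag{1}$$

We first bound the part of the mean that lies above a threshold.

**Lemma B.1.** *Let $v\le\lfloor s/t\rfloor$, and let $P$ be a number with $\pi=\Pr(g(X_v)\le P)>0$. Then*
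$$\mathbb E\big[g(X_s)\mathbf 1\{g(X_s)>P\}\big]\le720\,(t\pi)^{-6}\,\mu(\lfloor s/t\rfloor).$$

*Proof.* In the coupling of Lemma A.1, the integrand is at most $g(R_1)\prod_{l=2}^t\mathbf 1\{g(R_l)>P\}$. Each $R_l$ contains a copy of $X_v$, so $\Pr(g(R_l)>P)\le1-\pi$. The expectation is thus at most $(1-\pi)^{t-1}\mu(\lfloor s/t\rfloor)$. Finally, $\binom{t+5}6\pi^6(1-\pi)^{t-1}\le1$ because it is a binomial probability, and $\binom{t+5}6\ge t^6/720$. ∎

Next we control the pilot of step 2. Let $\pi(u)$ be the distribution function of $g(X_u)$ evaluated at the random point $P(u)$. Write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$.

**Lemma B.2.** *For $u\in\mathcal G$, we have $\|P(u)\|_p\le5\mu(u)$ and $\|\pi(u)^{-6}\|_p\le5^6$.*

*Proof.* If $\mu(u)=0$, then $P(u)=0$ and $\pi(u)=1$. Otherwise, let $W$ be either $P(u)/\mu(u)$ or $1/\pi(u)$, and let $\lambda\ge4$.

A single copy of $g(X_u)$ exceeds $\lambda\mu(u)$ with probability at most $1/\lambda$. The distribution function at a single copy is below $1/\lambda$ with probability at most $1/\lambda$. If $W>\lambda$, the corresponding event occurs for at least $12p+1$ of the $24p+1$ copies. Hence
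$$\Pr(W>\lambda)\le2^{24p+1}\lambda^{-12p-1}\le(4/\lambda)^{12p}.$$
It follows that $\mathbb E(W/4)^{6p}\le1+\int_1^\infty y^{-2}dy=2$. So $\|W\|_{6p}\le5$, which implies both claims. ∎

*Proof of Theorem 3.4.* If $g(\emptyset,\emptyset)=0$, then $g=0$. Otherwise, $P_r(s)=g(\emptyset,\emptyset)=\max g>0$ for all large $r$, so $q(s)>0$. Given the pilot, a sample in step 4 has mean $\Phi$ and second moment $QV$, where
$$V=\frac1{nm}\sum_s\frac{\mathbb E\,g(X_s)^2}{q(s)}.$$

*Step 1: bounding $Q$.* We have $[\lfloor s/2^r\rfloor]\ge\lfloor s/(b2^r)\rfloor$. Minkowski's inequality, Lemma B.2 and (1) give
$$\|Q\|_p\le5\sum_{r\ge0}8^{-r}(b2^r)^d\,\Phi\le10\,b^d\Phi.$$

*Step 2: bounding $V$.* Fix $s$ and the pilot. Let $G=g(X_s)$, and let $\tau$ be the least $r$ with $G\le P_r(s)$. Then $q(s)\ge8^{-\tau}G$, so
$$\frac{G^2}{q(s)}\le8^\tau G\le G+\sum_{r\ge0}8^{r+1}G\,\mathbf 1\{G>P_r(s)\}.$$
Apply Lemma B.1 to the $r$-th term with $t=2^r$ and $v=[\lfloor s/2^r\rfloor]$. This gives
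$$V\le\Phi+\frac{5760}{nm}\sum_s\sum_{r\ge0}8^{-r}\,\pi([\lfloor s/2^r\rfloor])^{-6}\,\mu(\lfloor s/2^r\rfloor).$$
By Minkowski's inequality, Lemma B.2 and (1),
$$\|V\|_p\le\Phi+5760\cdot5^6\sum_{r\ge0}8^{-r}4^r\,\Phi=O(\Phi).$$

*Step 3: counting queries.* By Markov's inequality, each of $Q$ and $V$ exceeds $b$ times its $p$-norm with probability at most $b^{-p}\le\delta/4$. Thus $QV=O(b^{d+2}\Phi^2)$ with probability at least $1-\delta/2$. On this event, step 5 fails with probability at most $\delta/2$. One evaluation of $g$ takes at most four queries, so the total is
$$O\big(|\mathcal G|\,p+b^{d+2}\varepsilon^{-2}\log(1/\delta)\big).$$

For $m\ge2$, take $b=2$. The total is $O((\log n\log m+\varepsilon^{-2})\log(1/\delta))$.

For $m=1$, put $x=\varepsilon^2\log n$, $\ell=\log(2+x)$ and $b=\lceil(2+x)^{1/6}\rceil$. Then $|\mathcal G|=O(\Lambda)$ and $p=O(1+\log(1/\delta)/\ell)$. If $x\le2$, then $b^3\varepsilon^{-2}=O(\varepsilon^{-2})$. Otherwise $b^3\varepsilon^{-2}=O(\log n/\sqrt x)=O(\Lambda/\ell)$. The total is therefore
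$$O\big(\Lambda+(\varepsilon^{-2}+\Lambda/\ell)\log(1/\delta)\big).$$

For one value, take $\delta=1/3$. For all values, run the algorithm on each with $\delta=1/(3nm)$, and note that $\Lambda\log n/\ell=\Lambda^2$. ∎

## C Proof of Theorem 3.5

Each part uses a random utility, so we may fix the internal randomness of the algorithm. We need two lemmas. The first is a standard bound for identifying biased coins.

**Lemma C.1.** *Let $\sigma\in\{\pm1\}^K$ be uniform and $0<\gamma\le1/4$. Given $\sigma$, tosses of coin $a$ are independent signs with mean $\gamma\sigma_a$. Recovering $\sigma$ with probability $0.6$ from at most $T$ adaptively chosen tosses requires $T=\Omega(K\gamma^{-2}\log(2K))$.*

*Proof.* Let $T_a$ be the number of tosses of coin $a$, and let $D_a$ be their sum. Put $\lambda=\ln\frac{1+\gamma}{1-\gamma}\le3\gamma$. The posterior of $\sigma$ is a product, and the less likely sign of coin $a$ has probability $e_a=1/(1+e^{\lambda|D_a|})$. The success probability is thus at most $\mathbb E\prod_a(1-e_a)$.

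Given $\sigma$, the variable $D_a-\gamma\sigma_aT_a$ is a sum of martingale differences, with variance at most one per toss of $a$. Hence $\mathbb E|D_a|\le\gamma\,\mathbb ET_a+\sqrt{\mathbb ET_a}$. With $W=\frac\lambda K\sum_a|D_a|$ and $x=\gamma^2T/K$, we get $\mathbb EW\le3(x+\sqrt x)$.

First, $\prod_a(1-e_a)\le\min_a(1-e_a)\le\frac12+\frac W4$. So $\mathbb EW\ge0.4$, which gives $x=\Omega(1)$ and then $\mathbb EW\le C_0x$ for an absolute constant $C_0$.

Second, $\sum_ae_a\ge\frac K2e^{-W}$ by convexity, and $W\le10C_0x$ with probability at least $0.9$. Therefore $0.6\le0.1+\exp(-\frac K2e^{-10C_0x})$, which gives $x\ge\ln(K/2)/(10C_0)$. Together, the two bounds on $x$ prove the claim. ∎

The second lemma realizes arbitrary decreasing functions as marginal contributions.

**Lemma C.2.** *Partition $N$ into $N_1$ and $N_2$, with $|N_2|=\nu$. For $i\in N_1$, let $g_i:2^{N_2}\to[0,1]$ be decreasing. With $Y=S\cap N_2$, the utility*
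$$U(S)=\sum_{r=0}^{|Y|-1}2n(n-r)+\sum_{i\in S\cap N_1}g_i(Y)$$
*is monotone submodular. For $i\in N_1$, its value is $\psi_i=\frac1{\nu+1}\sum_{s=0}^\nu\mathbb E\,g_i(Y_s)$, where $Y_s$ is a uniform $s$-subset of $N_2$.*

*Proof.* For $i\in N_1$, we have $\Delta_i(S)=g_i(Y)$. In a random order, the members of $N_2$ preceding $i$ form a uniform subset of uniform size, which gives the formula. For $y\in N_2\setminus S$,
$$\Delta_y(S)=2n(n-|Y|)+\sum_{i\in S\cap N_1}[g_i(Y\cup y)-g_i(Y)].$$
The sum lies in $[-n,0]$, so $\Delta_y\ge0$. Adding a member of $N_1$ to $S$ adds a nonpositive term. Adding a member of $N_2$ lowers the first term by $2n$ and raises the sum by at most $n$. ∎

### C.1 Proof of part (a)

Let $k=\lceil2C\rceil+2$. Constants in this part may depend on $k$. Split $N$ into a reference row $i_0$, a set $N_1$ of size $\lfloor n/3\rfloor$, and the remainder $N_2$. If $m\ge2$, fix a reference column $j_0$ and let $M_1=M\setminus j_0$. If $m=1$, let $M_1=M$.

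Choose a sign $\xi_{ijY}$ for each $(i,j)\in N_1\times M_1$ and each of the $B=\binom{|N_2|}{k-1}$ subsets $Y\subseteq N_2$ of size $k-1$. Put $a(r)=\max(k+1-r,0)$ and $A(r)=\sum_{0\le r'<r}a(r')$, and define
$$h(S,F)=2A(|S|)A(|F|)+\sum_{i,j,Y}\xi_{ijY}\,\mathbf 1\{S=Y\cup i,\ F=\{j\}\}.$$

*Step 1: $h$ has diminishing returns.* Every marginal contribution equals $2a(|S|)a(|F|)$ plus a perturbation. The four sets in its definition have different size pairs, so the perturbation has absolute value at most one. It vanishes unless $|S|\le k$ and $|F|\le1$. In that region, the main term is at least two and drops by at least two when an element is added. So each marginal contribution is nonnegative and decreasing. It is also $O(1)$ and vanishes unless $|S|,|F|\le k$. Hence every value is $O(1/(nm))$.

*Step 2: the values reveal the mean signs.* The 2D-Shapley value of a product $u(S)v(F)$ is the product of the two Shapley values. In the game $S\mapsto\mathbf 1\{S=S^*\}$ with $|S^*|=k$, a member of $S^*$ has value $1/(n\binom{n-1}{k-1})$ and a non-member has value $-1/(n\binom{n-1}k)$. Let $\alpha$ be the difference of these two numbers. The corresponding difference for a singleton of features is $\beta=1/(m-1)$. For $(i,j)\in N_1\times M_1$, it follows that
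$$\psi_{ij}-\psi_{i_0j}-\psi_{ij_0}+\psi_{i_0j_0}=\alpha\beta B\,\bar\xi_{ij},\qquad\bar\xi_{ij}=\frac1B\sum_Y\xi_{ijY}.$$
For $m=1$, drop the terms with $j_0$ and take $\beta=1$. Since $\alpha\beta B=\Omega(1/(nm))$, estimates with relative error $\varepsilon$ determine $\bar\xi_{ij}$ within $C_1\varepsilon$, for a constant $C_1\ge1$.

*Step 3: reduction from coins.* Let $\gamma=3C_1\varepsilon$, which is at most $1/4$ when $c$ is small. Let the $\xi_{ijY}$ be tosses of a coin $(i,j)$ as in Lemma C.1. We have $B\gamma^2=\Omega(n^{k-1-2C})=\Omega(n)$. By Hoeffding's inequality, with probability at least $0.99$, every $\bar\xi_{ij}$ is within $\gamma/2$ of $\gamma\sigma_{ij}$. Accurate values then determine every $\sigma_{ij}$.

Each query can be simulated with at most one new toss. Lemma C.1 with $K=|N_1||M_1|=\Omega(nm)$ gives the bound for all values.

For one value, apply the algorithm to the cells in Step 2, relabeling rows and columns as needed. Take the median of a constant number of runs for each cell, and simulate all other coins internally. Lemma C.1 with $K=1$ completes the proof. ∎

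### C.2 Proof of part (b)

Let $A$ be a large absolute constant, and set
$$\rho_0=\lceil2+A\varepsilon^2\log n\rceil,\qquad B=\Big\lfloor\frac{\log n}{\log\rho_0}\Big\rfloor-1,\qquad\rho=\max(2,\lceil A\varepsilon^2B\rceil).$$
Then $\rho\le\rho_0$ and $\rho^{B+1}\le n$. Also $B=\Theta(\Lambda)$, which tends to infinity uniformly in $\varepsilon$. Let $z_1,\dots,z_B$ be independent Bernoulli$(1/\rho)$ bits. Apply Lemma C.2 with $N_1=\{i\}$ and
$$g_i(Y)=\sum_{a=1}^B\rho^{-a}\,\mathbf 1\{|Y|<\rho^{a+z_a}\}.$$
Then $n\psi_i=B+(\rho-1)\sum_az_a$. Its mean is below $2B$, so $n\psi_i\le20B$ with probability at least $0.9$.

A query depends on $z_a$ only if $\rho^a\le|Y|<\rho^{a+1}$, so it reveals at most one bit. Suppose the algorithm makes at most $B/2$ queries, and reveal further bits until exactly $\lfloor B/2\rfloor$ are known. Given these, the sum $W$ of the remaining bits is binomial with variance at least $B/(4\rho)$. Each atom of a binomial distribution is $O(1/\sqrt{\text{variance}})$, so each atom of $W$ is $O(\sqrt{\rho/B})$.

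If $n\psi_i\le20B$, success confines $W$ to at most $1+80\varepsilon B/\rho$ integers determined by the revealed bits. Since $A\varepsilon^2B\le\rho\le2+A\varepsilon^2B$, the success probability is at most
$$0.1+O\big(\sqrt{\rho/B}+\varepsilon\sqrt{B/\rho}\big)\le0.1+O\big(\sqrt{2/B+A\varepsilon^2}+1/\sqrt A\big).$$
Choosing $A$ large, then $c$ small and $n_0$ large, makes this less than $2/3$. ∎

### C.3 Proof of part (c)

Let $N_1=\{1,\dots,K\}$ with $K=\lfloor n/2\rfloor$, and let $\nu=n-K$. Set $\rho=\lceil\log^2n\rceil$ and $B=\lfloor\log n/(2\log\rho)\rfloor-1$, so that $\rho^{B+1}\le\sqrt n$.

Each $i\in N_1$ is independently *plain* or *marked*, with equal probability. A plain source has
$$f_i(Y)=\sum_{a=1}^B\rho^{-a}\,\mathbf 1\{|Y|<\rho^a\}.$$
A marked source draws a uniform index $a$ and a set $Z\subseteq N_2$ that contains each element independently with probability $\rho^{-a-1}$. Its $a$-th indicator is also set to one when $|Y|<\rho^{a+1}$ and $Y\cap Z=\emptyset$.

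Let $\eta=n^{-3}$, let the $\omega_{iY}$ be independent and uniform on $[0,1]$, and put
$$g_i(Y)=f_i(Y)+\eta\,(\nu-|Y|+\omega_{iY}).$$
These functions are decreasing and take values in $[0,1]$. Apply Lemma C.2 to the functions $\theta^ig_i$, where $\theta\in(0,1)$ is chosen in Step 2.

*Step 1: the values reveal the marks.* A plain source has $(\nu+1)\psi_i/\theta^i\le B+1$. By a Chernoff bound, with probability $1-o(1)$, every marked source has $|Z|\le2\nu\rho^{-a-1}$. A uniform set of size at most $\rho^{a+1}/4$ then misses $Z$ with probability at least $1/2$. So a marked source has $(\nu+1)\psi_i/\theta^i\ge\rho/8>3(B+1)$. Estimates with relative error $\varepsilon\le1/2$ therefore identify all marks.

*Step 2: a query is worth one probe.* A *probe* $(i,Y)$ returns $f_i(Y)$. We show that $T\le n^2$ queries can be simulated by $T$ probes, up to total variation distance $2/n$.

A query with $S\cap N_2=Y$ reveals a linear form, with coefficients zero and one, in the variables $\theta^ig_i(Y)$. Apply Gaussian elimination against the earlier queries with the same $Y$. The query is then either redundant or equivalent to revealing
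$$y=g_p(Y)+\sum_{i>p}v_i\,\theta^{i-p}g_i(Y),\tag{2}$$
where the pivot $p$ has not been used for this $Y$. For a given $n$, only finitely many coefficient vectors $v$ can arise, and they do not depend on $\theta$. Choose $\theta$ so that $\sum_{i>p}|v_i|\theta^{i-p}\le\eta/n^3$ for all of them.

The simulation supplies $y=g_p(Y)$ in place of (2), and converts it into a query answer by the same linear relations. This takes one probe and one fresh uniform variable.

To compare the two experiments, condition on all the $f_i$. The $g_i(Y)$ are then independent and uniform on intervals of length $\eta$. Call a sequence of non-redundant answers $y_1,\dots,y_t$ *interior* if each answer lies in the interval of its pivot variable, at distance at least $\eta/n^3$ from both ends. In the simulation, interior sequences have density $\eta^{-t}$ and total probability at least $1-2T/n^3$.

For the real experiment, partition the answer sequences by the list of queries they produce. On each of these finitely many parts, the forms (2) are fixed. Condition also on the non-pivot variables. The map from pivot variables to answers is triangular with unit diagonal. Solve it from the largest pivot downward. Each correction is at most $\eta/n^3$, so the preimage of an interior sequence lies in the intervals. The real density of every interior sequence is therefore also $\eta^{-t}$. This proves the claim.

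*Step 3: few probes cannot find the marks.* Given a transcript of probes, the sources are independent. Call $i$ *quiet* if all $T_i$ probes of it returned the plain value. Let $T_{ia}$ count those with $\rho^a\le|Y|<\rho^{a+1}$.

If $i$ is marked at index $a$, each of these sets meets $Z$ with probability at least $1-e^{-1/\rho}\ge1/(2\rho)$. Increasing events under a product measure are positively correlated (Harris, 1960). So the posterior odds that a quiet source is marked are at most one and, by convexity, at least
$$\frac1B\sum_a(2\rho)^{-T_{ia}}\ge(2\rho)^{-T_i/B}.$$

Suppose $T\le KB\log n/(12\log(2\rho))$. With probability $1-o(1)$, at least $K/3$ sources are plain, and hence quiet. At most $K/6$ sources have $T_i>6T/K$. Thus at least $K/6$ sources have posterior odds in $[n^{-1/2},1]$. Any guess of all marks is then correct with probability at most $(1+n^{-1/2})^{-K/6}=o(1)$.

By Steps 1 and 2, a successful algorithm needs more than $KB\log n/(12\log(2\rho))=\Omega(n(\log n/\log\log n)^2)$ queries. ∎

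## D Proof of Proposition 3.6

In each case we compare a fixed utility with one that depends on a random set $Z$, and no estimate is accurate for both. If each query distinguishes them with probability at most $\zeta$, then at least $1/(3\zeta)$ queries are needed.

*Subadditive utilities.* Let $r=\lceil n/2\rceil$ and $z=\lfloor\log(n/\log n)\rfloor-3$, and let $Z$ be a uniform $z$-subset of $N\setminus i$. Define
$$U_0(S)=\mathbf 1\{S\ne\emptyset\}+\mathbf 1\{|S\setminus i|\ge r\},$$
$$U_Z(S)=\mathbf 1\{S\ne\emptyset\}+\mathbf 1\{|S\setminus i|\ge r\text{ or }Z\cup i\subseteq S\}.$$
Both are monotone with values in $\{1,2\}$ on nonempty sets, so both are subadditive. We have $\psi_i(U_0)=1/n$, while for large $n$
$$\psi_i(U_Z)-\frac1n=\frac1n\sum_{s<r}\frac{\binom sz}{\binom{n-1}z}=\frac{\binom r{z+1}}{(z+1)\binom n{z+1}}=\frac{(1+o(1))\,2^{-z-1}}{z+1}\ge\frac3n.$$
A distinguishing query has $|S\setminus i|\le(n-1)/2$ and contains $Z$. Thus $\zeta\le2^{-z}=O(\log n/n)$.

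*Banzhaf values.* Use Lemma C.2 with $N_1=\{i\}$, and let $Z\subseteq N_2$ be uniform of size $\lfloor\nu/4\rfloor$. Compare $g_i(Y)=\mathbf 1\{|Y|\le\nu/10\}$ with $g_i(Y)=\mathbf 1\{|Y|\le\nu/10\text{ or }Y\cap Z=\emptyset\}$. The first Banzhaf value is at most $e^{-0.32\nu}$ by Hoeffding's inequality, and the second is at least $2^{-\nu/4}$. A set of size above $\nu/10$ misses $Z$ with probability at most $0.9^{|Z|}$. ∎

## E Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $v_i(F)=\Phi(\Delta_i^F)$. By definition, $\psi_{ij}$ is the Shapley value of $j$ in the game $v_i$. Put $c_j(F)=1/|F|$ if $j\in F$, and $c_j(F)=-1/(m-|F|)$ otherwise. Let $F_f$ be a uniform $f$-subset of $M$. Collecting the coefficient of each $v_i(F)$ gives
$$\psi_{ij}=\sum_{f=1}^m\mathbb E\big[c_j(F_f)\,v_i(F_f)\big].$$
The number $\sigma_f^2=\mathbb E\,c_j(F_f)^2$ equals $1/(f(m-f))$ for $f<m$ and $1/m^2$ for $f=m$. Hence
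$$\sigma:=\sum_f\sigma_f\le1+2\sum_{f\le m/2}\sqrt{2/(mf)}\le5.$$

Following Li & Yu (2024), draw $f$ with probability $\sigma_f/\sigma$, and then draw $F=F_f$. Let $Z$ be the harmonic estimator for $\Delta_i^F$, and set $Y_j=(\sigma/\sigma_f)\,c_j(F)\,Z$. Two queries produce $Y_j$ for every $j$ at once. By Theorem 3.3,
$$\mathbb EY_j=\psi_{ij},\qquad\mathbb EY_j^2\le\sum_f\frac{\sigma}{\sigma_f}\,\sigma_f^2\cdot3H_n\kappa_i^2\le75H_n\kappa_i^2.$$
Apply median of means to each coordinate with failure probability $\delta/(nm)$, and repeat for each row. ∎

*Proof of Corollary 4.2.* One harmonic draw can serve all sources. Draw the size $s$ and a random order of $N$. Let $S$ and $S^+$ be its first $s$ and $s+1$ elements. For $i\notin S$, use $U(S\cup i)-U(S)$. For $i\in S$, use $U(S^+)-U(S^+\setminus i)$. In both cases, $i$ is added to the first $s$ sources other than $i$, which form a uniform $s$-subset of $N\setminus i$.

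Theorem 3.3, median of means and a union bound show that $O(\varepsilon^{-2}\log^2n)$ draws suffice. For the log-determinant, forming and inverting the two base matrices takes $O(nD^2+D^3)$ operations per draw. Each update then takes $O(D^2)$ operations by the matrix determinant lemma. ∎
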